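# A Short Proof of the Membership Theorem for Graphoids Generated by Two Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $R$ and $B$ be finite undirected graphs on arbitrary vertex sets, and let $CL$ be the closure of their separation statements under the five graphoid axioms. Paz and Schulhoff showed that membership in $CL$ is decidable in polynomial time, by an argument that passes through an exponential closure algorithm. We give a short, self-contained proof: the statements accepted by their test are checked directly to form a graphoid. Their other results then follow as consequences.

1. Whether contraction contributes any new statement is decidable in polynomial time.
2. A set of graphs representing $CL$ can be listed in time polynomial in the input and output.
3. For some pairs of graphs on $2k+1$ vertices, every such set has at least $2^k-2$ members.

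## 1. Preliminaries & Motivation

A *triplet* $\langle X\mid Z\mid Y\rangle$ consists of three disjoint subsets of a finite universe, with $X$ and $Y$ nonempty. It is read as "$X$ is independent of $Y$ given $Z$". Juxtaposition denotes union and binds more tightly than set difference. A vertex is identified with its singleton. A *graphoid* is a set of triplets closed under the following axioms.

1. Symmetry: $\langle X\mid Z\mid Y\rangle\to\langle Y\mid Z\mid X\rangle$.
2. Decomposition: $\langle X\mid Z\mid YW\rangle\to\langle X\mid Z\mid Y\rangle$.
3. Weak union: $\langle X\mid Z\mid YW\rangle\to\langle X\mid ZY\mid W\rangle$.
4. Contraction: $\langle X\mid Z\mid Y\rangle\wedge\langle X\mid ZY\mid W\rangle\to\langle X\mid Z\mid YW\rangle$.
5. Intersection: $\langle X\mid ZW\mid Y\rangle\wedge\langle X\mid ZY\mid W\rangle\to\langle X\mid Z\mid YW\rangle$.

Triplets with an empty side may be admitted as always true. This changes nothing, since an axiom with $X$, $Y$ or $W$ empty yields either such a triplet or one of its own premises.

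The separations of one undirected graph form a graphoid [5], but those of two graphs taken together need not. Paz and Schulhoff [4, Theorems 7.1 and 7.4] gave a polynomial membership test for the graphoid that two graphs generate. They first develop an emptiness test and use it as the stopping rule of a closure algorithm. They show that this algorithm halts, is sound, and produces a family closed under intersection and contraction. Finally they compare the membership test with that family, which may be exponentially large. Their abridged report omits details in five of these lemmas (4.2, 5.3, 5.4, 7.2 and 7.3).

The closest later work known to us is the theory of annotated graphs of Paz, Geva and Studený [3]. It builds a more general representation, with its own membership procedure, that covers closures of nested sequences of graphs. (This account of [3], beyond its abstract, is from memory; nothing below depends on it.) Shachter [6] gave graph transformations that capture axioms 1–4 for any number of graphs, at exponential cost.

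This paper proves the theorem of [4] with no closure algorithm and no new kind of graph. The test examines a single graph, determined by the variables of the query. Three of the axioms do not change these variables, so they hold automatically. The other two compare the graphs belonging to two nested sets of variables. Lemma 3.3 makes that comparison, and it replaces the whole analysis of the closure algorithm.

The test itself and the sets $V_G(a,b)$ are due to [4]. Our Lemma 3.1 is their restriction lemma, and our Lemma 4.2 carries out their edge deletion argument one vertex at a time. Lemma 3.2 is due to Pearl and Paz [5]. All of these are proved here. Establishing completeness by checking that a criterion defines a graphoid is a standard method, and a graph depending on the query also appears in the moralization criterion for directed graphs [2]. See [1] for background on such implication problems.

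## 2. Notations and Definitions

Graphs are finite, simple and undirected. The vertex set of $H$ is $V_H$. For $t=\langle X\mid Z\mid Y\rangle$ put $V_t=XYZ$. We write $t\in[H]$ if $V_t\subseteq V_H$ and every path of $H$ from $X$ to $Y$ meets $Z$. For a set $\mathcal D$ of graphs, $[\mathcal D]$ is the union of the sets $[H]$ with $H\in\mathcal D$.

The set $[H]$ is a graphoid. Axioms 1–3 are immediate. For axioms 4 and 5, a path from $X$ to $YW$ avoiding $Z$, stopped at its first vertex in $YW$, violates one of the premises.

Fix graphs $R$ and $B$. Put $C=V_R\cap V_B$ and $n=|V_R\cup V_B|$, and let $CL$ be the smallest graphoid containing $[R]\cup[B]$. The letter $G$ always stands for $R$ or $B$. We define:

1. For $S\subseteq V_H$, the *restriction* $H^S$ is the graph on $S$ in which $ab$ is an edge iff $H$ has an $a$–$b$ path with no inner vertex in $S$.

2. $P$ is the graph on $C$ formed by the edges common to $R^C$ and $B^C$. It is denoted $R\otimes B$ in [4].

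3. For distinct $a,b\in C$, the set $V_G(a,b)$ is the union of those components of $G-C$ that contain both a neighbor of $a$ and a neighbor of $b$.

4. Let $C\subseteq S\subseteq V_G$. A pair $ab$ is *free at $S$* (in $G$) if $a,b\in C$, the pair is a nonedge of $P$, and $V_G(a,b)\cap S=\varnothing$. The graph $G_S$ is obtained from $G^S$ by deleting the edges that are free at $S$.

Every nonedge of $P$ is free at $C$, so $R_C=B_C=P$.

**Example.** Let $R$ be the path $a-v-b-w$, and let $B$ consist of the isolated vertices $a,b$. Then $V_R(a,b)=\{v\}$. For $S=\{a,b,w\}$ the restriction $R^S$ is the path $a-b-w$, and $ab$ is free at $S$. Thus $R_S$ represents $\langle a\mid\varnothing\mid bw\rangle$, which is in none of $[R]$, $[B]$, $[P]$.

## 3. Preliminary Lemmas

**Lemma 3.1:** If $V_t\subseteq S\subseteq V_H$, then $t\in[H^S]$ iff $t\in[H]$.

**Proof:** A path of $H$ with ends in $S$ becomes a path of $H^S$ when its vertices outside $S$ are dropped. A path of $H^S$ expands to a walk of $H$ by inserting vertices outside $S$. Neither operation changes which vertices of $S$ are visited. □

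**Lemma 3.2:** Let $M$ be a graphoid and $H$ a graph on $S$. If $\langle a\mid S-ab\mid b\rangle\in M$ for every nonedge $ab$ of $H$, then $[H]\subseteq M$.

**Proof:** Let $\langle X\mid Z\mid Y\rangle\in[H]$. Let $X'\supseteq X$ be the set of vertices reachable from $X$ in $H-Z$, and put $Y'=S-ZX'\supseteq Y$. No edge joins $X'$ to $Y'$.

For fixed $A$, intersection says that the sets $D\subseteq S-A$ with $\langle A\mid S-AD\mid D\rangle\in M$ are closed under disjoint union. Taking $A=a$ gives $\langle a\mid S-aY'\mid Y'\rangle\in M$ for every $a\in X'$. Using symmetry and taking $A=Y'$ gives $\langle Y'\mid Z\mid X'\rangle\in M$. Decomposition and symmetry finish the proof. □

**Lemma 3.3** (The comparison lemma): Let $C\subseteq S\subseteq T\subseteq V_G$ and $a,b\in S$.

(i) If $ab$ is an edge of $G_S$, then $G_T$ has an $a$–$b$ path whose inner vertices all lie in $T-S$.

(ii) If $ab$ is an edge of $G_T$ but not of $G_S$, then in $G_T$ the vertex $a$ has a neighbor in $T-S$.

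**Proof:** Free pairs lie inside $C$, so every edge of $G^T$ with an end in $T-S$ survives in $G_T$.

(i) Take an $a$–$b$ path of $G$ with no inner vertex in $S$, and drop its vertices outside $T$. This gives a path of $G^T$. If it has an inner vertex, each of its edges has an end in $T-S$ and survives. Otherwise it is the single edge $ab$, which is not free at $S$ and hence not free at $T$.

(ii) Being an edge of $G^T$, the pair $ab$ is an edge of $G^S$. It is therefore free at $S$ but not at $T$. So some component $K\subseteq V_G(a,b)$ of $G-C$ misses $S$ and meets $T$. Step from $a$ into $K$, and follow a path in $K$ until it first reaches a vertex $w\in T$. Then $w\in T-S$, and $aw$ is an edge of $G^T$, which survives. □

## 4. Membership Algorithm

**The Algorithm** (Paz and Schulhoff). The input is $R$, $B$ and a triplet $t$.

1. If neither $V_R$ nor $V_B$ contains $V_t$, reject.
2. Otherwise choose $G$ with $V_t\subseteq V_G$, and put $S=C\cup V_t$.
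3. Accept iff $t\in[G_S]$.

The choice in step 2 does not matter. If both graphs qualify, then $S=C$ and both choices give $P$.

*Remark:* In [4] the set associated with $ab$ is computed in $G^S$. It consists of the vertices of $S-C$ joined to $a$ avoiding $C-a$ and to $b$ avoiding $C-b$. By Lemma 3.1 this set is $V_G(a,b)\cap S$, so the test above is the same as theirs.

**Theorem 4.1:** The algorithm accepts $t$ iff $t\in CL$. It runs in time $O(n^3)$.

Let $M$ be the set of accepted triplets. The proof consists of two lemmas.

**Lemma 4.2:** If $C\subseteq S\subseteq V_G$, then $[G_S]\subseteq CL$.

**Proof:** By Lemma 3.2 it suffices to show that $\langle a\mid S-ab\mid b\rangle\in CL$ for each nonedge $ab$ of $G_S$. For a nonedge of $G^S$ this follows from Lemma 3.1.

Otherwise $ab$ is free at $S$. We prove $\langle a\mid D-ab\mid b\rangle\in CL$ for $C\subseteq D\subseteq S$, adding one vertex at a time. For $D=C$ it follows from Lemma 3.1, because $ab$ is a nonedge of $R^C$ or of $B^C$.

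Suppose it holds for $D$, and let $v\in S-D$. Since $v\notin V_G(a,b)$, we may assume by symmetry that the component of $v$ in $G-C$ contains no neighbor of $a$. Every $v$–$a$ path of $G$ then meets $C-a$, so $\langle a\mid D-a\mid v\rangle\in[G]$. Contraction gives $\langle a\mid D-ab\mid bv\rangle$, and weak union gives $\langle a\mid Dv-ab\mid b\rangle$. □

**Lemma 4.3:** $M$ is a graphoid containing $[R]\cup[B]$.

**Proof:** The containment follows from Lemma 3.1, since deleting edges preserves separation.

Consider an instance of an axiom whose premises are in $M$. One premise mentions all the variables of the instance, so they all lie in one $V_G$. Use this $G$ to test every triplet of the instance, and let $T$ consist of $C$ and these variables.

*Symmetry, weak union, intersection.* The premises and the conclusion are all tested in $G_T$, and $[G_T]$ is a graphoid.

In the remaining two axioms, $\langle X\mid Z\mid Y\rangle$ is tested in $G_S$, where $S=C\cup XYZ$. The other triplets are tested in $G_T$. Note that $T-S\subseteq W$.

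*Decomposition.* By Lemma 3.3(i), an $X$–$Y$ path of $G_S$ avoiding $Z$ expands to an $X$–$Y$ walk of $G_T$ avoiding $Z$. This would violate the premise.

*Contraction.* Suppose that $G_T$ has a path from $X$ to $YW$ avoiding $Z$, and stop it at its first vertex in $YW$. By the premise $\langle X\mid ZY\mid W\rangle$, it ends in $Y$. It thus misses $W$ and lies in $S$. By the premise $\langle X\mid Z\mid Y\rangle$, one of its edges $ab$, with $a$ before $b$, is absent from $G_S$. By Lemma 3.3(ii), $a$ has a neighbor $w\in W$ in $G_T$. Follow the path to $a$ and then step to $w$. The resulting path joins $X$ to $W$ and avoids $ZY$, a contradiction. □

**Proof** (of the theorem): Lemma 4.2 gives $M\subseteq CL$, and Lemma 4.3 gives $CL\subseteq M$.

Each of $R^C$, $B^C$ and $G^S$ is built by one graph search per vertex, at cost $O(n^2)$ per search. Once the components of $G-C$ and their neighbors are known, each pair is tested for freeness in time $O(n)$. One more search decides whether $t\in[G_S]$. □

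This completes the proof of the main theorem. The remaining sections deduce solutions of the other problems treated in [4].

## 5. The Emptiness Problem

Following [4], the statements contributed by contraction are
$$cont(R,B)=CL-([R]\cup[B]\cup[P]).$$

**Corollary 5.1:** $cont(R,B)\ne\varnothing$ iff $G_{Cv}\neq G^{Cv}$ for some $G$ and some $v\in V_G-C$. Hence in polynomial time one can find a member of $cont(R,B)$ or establish that there is none.

**Proof:** Suppose that an edge $ab$ of $G^{Cv}$ is deleted. Then $\langle a\mid Cv-ab\mid b\rangle$ is in $CL$ by Lemma 4.2, and is not in $[G]$ by Lemma 3.1. It mentions $v$, so neither the other graph nor $P$ represents it.

Conversely, let $t\in cont(R,B)$. By Theorem 4.1, $t\in[G_S]$ for some $G$, where $S=C\cup V_t$. Since $t\notin[P]$, there is a vertex $v\in S-C$. Since $t\notin[G]$, some edge $ab$ of $G^S$ is free at $S$. It is also an edge of $G^{Cv}$, and it is free at $Cv$.

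The criterion requires at most $n$ comparisons of graphs. □

## 6. Closure Algorithm

**The Algorithm.** For each $G\in\{R,B\}$:

1. Start a list with the single set $V_G$.
2. Take each edge $ab$ of $G^C$ that is not in $P$, in turn. For every set $T$ on the list, add $T-V_G(a,b)$ unless it is already present.
3. Output $G_T$ for every $T$ on the list.

**Corollary 6.1:** The output $\mathcal D$ satisfies $[\mathcal D]=CL$. The running time is polynomial in $n$ and $|\mathcal D|$.

**Proof:** There are at most $n^2$ rounds for each $G$, the list never shrinks, and distinct sets give distinct graphs. This proves the time bound. Lemma 4.2 gives $[\mathcal D]\subseteq CL$.

Let $t\in CL$, so that $t\in[G_S]$ for some $G$, where $S=C\cup V_t$. Let $F$ be the set of edges of $G^S$ that are free at $S$. They are edges of $G^C$ and not of $P$, so
$$T=V_G-\bigcup_{ab\in F}V_G(a,b)$$
is on the list. Also $S\subseteq T$. By Lemma 3.1, to obtain $t\in[G_T]$ it suffices to show that each edge $ab$ of $(G_T)^S$ is an edge of $G_S$.

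Such an edge comes from an $a$–$b$ path of $G_T$ with no inner vertex in $S$. This path expands to a walk of $G$ with no inner vertex in $S$, so $ab$ is an edge of $G^S$. Suppose that $ab\in F$. Then $ab$ is free at $T$, so the path has an inner vertex $w\in T$. The inner vertices of the walk avoid $C$, so $w\in V_G(a,b)$. This contradicts the definition of $T$. □

## 7. The Space Complexity of $cont(R,B)$

The construction below is a reduced form of the one in [4, Theorem 6.1], whose larger graph has $3k+1$ vertices. The idea of exhibiting triplets no two of which fit in one graph is taken from there.

**Theorem 7.1:** For every $k\ge2$ there are graphs $R$ and $B$, with $2k+1$ vertices in all, such that every set of graphs $\mathcal D$ with $cont(R,B)\subseteq[\mathcal D]\subseteq CL$ has at least $2^k-2$ members.

**Proof:** Let $R$ be the union of the paths $a_i-v_i-b$ for $1\le i\le k$. Let $B$ be the edgeless graph on $C=\{a_1,\dots,a_k,b\}$. Then $P$ is edgeless and $V_R(a_i,b)=\{v_i\}$. For each nonempty proper subset $I$ of $\{1,\dots,k\}$ put
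$$t_I=\langle\,\{a_i:i\in I\}\mid\{v_j:j\notin I\}\mid b\,\rangle .$$

Let $S=C\cup V_{t_I}$. For $i\in I$, the only edge of $R^S$ at $a_i$ is $a_ib$, and it is free at $S$. Hence $t_I\in CL$. The path $a_i-v_i-b$ shows that $t_I\notin[R]$. Since $t_I$ mentions a vertex outside $V_B$, it follows that $t_I\in cont(R,B)$.

Suppose that one graph $H\in\mathcal D$ represents both $t_I$ and $t_J$, where, say, $i\in I-J$. Then $a_i,v_i,b\in V_H$. Let $x\in\{a_i,b\}$. The pair $xv_i$ is an edge of every $R_S$ with $v_i\in S$, and $v_i\notin V_B$. By Theorem 4.1, no triplet $\langle x\mid Z\mid v_i\rangle$ is in $CL$. Since $[H]\subseteq CL$, the pair $xv_i$ must be an edge of $H$.

Thus $H$ contains the path $a_i-v_i-b$, contrary to $t_I\in[H]$. The $2^k-2$ triplets $t_I$ therefore require distinct graphs. □
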